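# One Multiplier Separates Convergence from Arbitrary Dynamics in Saddle-Point Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic saddle-point dynamical system (SSDS) of Esfandiari et al. trains a robust model by evolving weights, perturbations and two kinds of Lagrange multipliers together. In the version that was analyzed, the update of the budget multiplier is scaled by the outer multiplier $\lambda$. In the version recommended for practice this factor is dropped, on the evidence of experiments. We ask which factors $b(\lambda)$ are admissible, and how complicated training can become with a wrong one. For strongly convex-concave losses, the continuous-time dynamics obey a dichotomy. If $b$ is proportional to $\lambda$, the weights always converge. For every other $b$, including $b\equiv1$, the dynamics are universal: every smooth flow on a closed manifold is an exact factor of the training dynamics on an attractor, after a constant rescaling of time. In particular, training can be chaotic. We also give an explicit quartic loss with two weights and an $\ell_\infty$ budget on which the discrete iteration with diminishing steps fails from an open set of initial points.

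## 1 Introduction

Adversarial training fits a model to the worst perturbation of each sample within a budget [1]. Computing those perturbations at every step is expensive, so it is attractive to let the model and the attack evolve together.

Esfandiari et al. [2] do this with a dynamical system derived from robust optimization. One multiplier, $\lambda$, enforces an epigraph constraint on the loss. Further multipliers $v^i$ enforce the budgets $h^i(u^i)\le0$, so that no projection onto the uncertainty sets is needed. Their convergence analysis moves $v^i$ at the rate $\lambda h^i(u^i)$. This rate vanishes when $\lambda=0$, which is a drawback for inactive constraints. They report, without a stability proof, that the rate $h^i(u^i)$ works for both active and inactive constraints, and their training algorithm uses it.

The change looks harmless. In robust learning the optimal multiplier is $\lambda^\star=1$, so the two systems have the same linearization at the solution. This leads to our question: *which factors $b(\lambda)$ may replace $\lambda$ in the budget update, and what limits does convexity place on the dynamics for the others?* We show that only multiples of $\lambda$ are admissible. For all other factors, strong convexity-concavity excludes no smooth dynamics at all.

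**Contributions:** (i) We prove that every factor not proportional to $\lambda$ makes the flow universal on strongly convex-concave problems (Theorem 1). (ii) We construct an explicit attracting limit cycle, which shows that the observation in [2] does not hold in general (Theorem 2). (iii) We transfer the failure to the discrete iteration with diminishing steps (Corollary 3). (iv) We show that averaging the weights does not repair it, and that no factor handles both active and inactive constraints (Section 4.2).

## 2 Related Work

We discuss (1) saddle-point dynamics for robust optimization and (2) non-convergence and universality.

**Saddle-Point Dynamics and Robust Optimization:** Descent-ascent flows go back to Arrow, Hurwicz and Uzawa [3]; see [4] for a modern treatment. On convex-concave functions their long-run behavior is simple. Holding and Lestas [5] show that the limiting solutions of the unconstrained flow satisfy a linear differential equation. The Lagrangian of a robust program, however, is not jointly concave in the multiplier and the uncertainty. Ebrahimi et al. [6] treat it by continuous-time dynamics, and [2] gives a stochastic discrete-time version. Postek and Shtern [7] restore concavity by a change of variables, while Yao, Lin and Yang [8] update the two blocks in sequence. These works prove convergence of particular schemes. The positive half of our dichotomy uses the Lyapunov function of [2] and is included for completeness.

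**Non-Convergence and Universality:** State-dependent gains that come from a Hessian metric preserve convergence in strictly contractive games [9]. Without such structure, Barakat et al. [10] obtain linear regret against losses that change with time. Abdelraouf, Gupta and Shamma [11] obtain linear instability for non-passive higher-order replicator dynamics. Mourrat [12] shows that descent-ascent can fail when convexity is weakened to a Polyak-Łojasiewicz condition. In our examples the loss is fixed and strongly convex-concave, and the linearization is that of a convergent method.

Andrade, Frongillo and Piliouras [13] show that replicator dynamics in general matrix games can approximate arbitrary dynamical systems. Our realization is exact and takes place in a strongly convex-concave zero-sum problem. We know of no earlier universality result for a descent-ascent method on this class. We borrow from Tao [14] the idea of embedding a flow so that a one-form becomes exact and then extending its primitive to a potential. Storing information in parametrically driven oscillators is the principle of Goto's parametron [15]. We also use classical averaging [16] and invariant manifold theory [17, 18].

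## 3 Problem Formulation

Let $(I^i,y^i)$, $i=1,\dots,N$, be the samples, $w$ the weights and $u^i$ the perturbations. We consider robust learning in epigraph form,

$$
\min_{w,t}\ \lambda_0t\qquad\text{s.t.}\qquad\sum_{i=1}^N\max_{h^i(u^i)\le0}L(I^i+u^i,y^i,w)\le t. \tag{1}
$$

The constant $\lambda_0>0$ does not affect the solution, and it equals the optimal multiplier of the constraint. The learning problem of [2] has $\lambda_0=1$. Other values fall within the class of convex objectives analyzed there. Put

$$
\ell(w,u)=\sum_iL(I^i+u^i,y^i,w),\qquad \Phi(w,u,v)=\ell(w,u)-\sum_iv^ih^i(u^i).
$$

The total Lagrangian is $\lambda_0t+\lambda(\Phi-t)$.

**Assumption 1.** The function $\ell$ is $C^\infty$. For some $\mu>0$ it is $\mu$-strongly convex in $w$ and $\mu$-strongly concave in $u$. The budgets are $h^i(u^i)=\|u^i\|_\infty-\varepsilon$ with $\varepsilon>0$.

By the minimax theorem and Lagrange duality, there are a unique pair $(w^\star,u^\star)$, a multiplier $v^\star\ge0$ and a value $t^\star$ such that

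$$
\Phi(w^\star,u,v^\star)\le t^\star\le\Phi(w,u^\star,v)-\tfrac\mu2|w-w^\star|^2\qquad\text{for all }w,\ u\text{ and }v\ge0. \tag{2}
$$

Throughout, $|\cdot|$ is the Euclidean norm.

## 4 Saddle-Point Dynamics with a General Budget Gain

### 4.1 Formulation and Main Results

A *budget gain* is a continuous function $b:[0,\infty)\to[0,\infty)$ that is smooth and positive on $(0,\infty)$. With $s$ denoting time, we study the flow of $z=(t,\lambda,w,u,v)$ given by

$$
\begin{aligned}
\dot t&=\lambda-\lambda_0, & \dot\lambda&=[\Phi-t]_+,\\
\dot w&=-\lambda\nabla_w\Phi,\qquad \dot u=\nabla_u\Phi, & \dot v^i&=[\,b(\lambda)\,h^i(u^i)\,]_+.
\end{aligned}\tag{3}
$$

The bracket replaces a negative rate by zero when the variable being updated is zero. Solutions are locally absolutely continuous, and any subgradient may be used where $h^i$ is not differentiable. The system analyzed in [2] has $b(\lambda)=\lambda$, and the recommended one has $b\equiv1$.

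When $(w,u,v)$ rests at the saddle point, $(t,\lambda)$ is locally an undamped harmonic oscillator, whatever the gain. We therefore ask only for convergence of $(w,u)$.

An *attractor* is a compact invariant set that is Lyapunov stable and attracts a neighborhood of itself. All attractors below lie where $\lambda>0$, $v>0$ and $h$ is affine, so (3) is a smooth differential equation near them.

**Definition 1.** The flow (3) is *universal at $\lambda_0$* if the following holds for every $\varepsilon>0$ and every smooth flow $\psi_s$ on a closed manifold $M$. There are a problem (1) with $N=1$ satisfying Assumption 1, an attractor $\mathcal A$ that is a smooth manifold of dimension $\dim M+2$, a surjective submersion $\Pi:\mathcal A\to M$ and a constant $c>0$ such that

$$
\Pi(z(s))=\psi_{cs}\big(\Pi(z(0))\big)\qquad\text{for every trajectory in }\mathcal A.
$$

**Theorem 1.** *Let $b$ be a budget gain.*

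*(a) If $b(\lambda)=b_1\lambda$ for a constant $b_1$, then $(w,u)\to(w^\star,u^\star)$ along every solution of (3), for every problem (1) satisfying Assumption 1.*

*(b) Otherwise there is $\lambda_0>0$ with*

$$
\lambda_0\,b'(\lambda_0)\ne b(\lambda_0), \tag{4}
$$

*and the flow is universal at every such $\lambda_0$. In particular, the flow with $b\equiv1$ is universal at $\lambda_0=1$.*

For example, let $\psi$ be the suspension of a hyperbolic automorphism of the torus. Passing to a factor cannot increase topological entropy, so training then has an attractor with positive entropy. Likewise, training can have any finite number of disjoint attractors, although the problem has only one solution.

The construction starts from a small explicit example.

**Theorem 2.** *Suppose (4) holds, and let $\varepsilon>0$. There is a problem (1) satisfying Assumption 1, with $N=1$, $w\in\mathbb R^2$, $u\in\mathbb R^3$ and a polynomial loss of degree four, for which (3) has an exponentially attracting periodic orbit $\Gamma$. The weights are not constant on $\Gamma$, and the budget is violated during part of each period.*

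The proofs are in the supplementary material. The mechanism is as follows. The pair $(t,\lambda)$ oscillates with frequency $1$ and modulates the learning rate. By parametric resonance, this can amplify a learner-adversary oscillation of frequency $1/2$. Normally the amplified oscillation acts back through $\Phi$ and exhausts its source. For two oscillations a quarter period apart, however, the reactions cancel, while one is amplified and the other attenuated. If $b$ is proportional to $\lambda$, these last two effects cancel as well. Otherwise we can let one oscillation pass partly through $v$, and the net amplification offsets the dissipation caused by convexity. The sustained oscillation of $\lambda$ then drives further coordinates, which carry the prescribed flow.

### 4.2 Consequences for the Discrete Algorithm

Let $X(z)$ be the right side of (3). For $N=1$ there is no sampling. Away from the boundary, the SSDS iteration with gain $b$ and the step-size rule of [2] is

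$$
z_{k+1}=z_k+\gamma_k\frac{X(z_k)}{|X(z_k)|},\qquad \gamma_k>0,\quad\sum_k\gamma_k=\infty,\quad\sum_k\gamma_k^2<\infty. \tag{5}
$$

**Corollary 3.** *For the problem of Theorem 2, there are $\bar\gamma>0$ and a neighborhood of $\Gamma$ with the following property. If $\sup_k\gamma_k\le\bar\gamma$, every sequence (5) started in that neighborhood has $\Gamma$ as its set of limit points.*

**Remark 1.** An exponentially attracting cycle survives $C^1$-small changes of the vector field. Theorem 2 and Corollary 3 therefore remain true if the objective is made strongly convex by adding a small multiple of $(t-t^\star)^2+|w-w^\star|^2$.

**Remark 2.** Averaging or selecting iterates does not repair the method. Add a weight $w_0$ and the loss term $\frac12w_0^2-\tau w_0\varrho(w_0,w,u)$. Here $\varrho$ is smooth and compactly supported, equals $1$ near the cycle placed at $w_0=0$, and vanishes near the solution. For small $\tau>0$, Assumption 1 holds and $w_0^\star=0$. Near the cycle the new term is $\frac12(w_0-\tau)^2-\frac12\tau^2$. The cycle therefore persists, with $t$ shifted by $-\tau^2/2$, and $w_0$ converges to the wrong value $\tau$.

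**Remark 3.** For a general robust program $\min f(x)$ subject to $\max_{h(u)\le0}g(x,u)\le0$, the outer equations are $\dot x=-\nabla f-\lambda\nabla_xg$ and $\dot\lambda=[g-vh]_+$. No gain makes $(x,u)$ converge to the solution for both active and inactive constraints. Indeed, Theorem 1 forces $b(0)=0$. Now take $f=x^2$, $g=-1-(u-2)^2$ and $h=|u|-1$. Then $(x,\lambda,u,v)=(0,0,2,0)$ is a rest point that violates the budget.

## 5 An Explicit Example

We record the example of Theorem 2 for $b\equiv1$ and $\lambda_0=1$. Place the origin at the center of a face of the cube of admissible perturbations. Choose orthonormal coordinates in which $h=(u_2-\sqrt7u_3)/\sqrt8$ near that point. For small $\eta>0$, let

$$
\begin{aligned}
\ell(w,u)={}&\frac{u_2-\sqrt7u_3}{\sqrt8}+\frac{w_1u_1}2+\frac{w_2(u_2+\sqrt7u_3)}{\sqrt8}+\frac{3\eta}4w_1u_2\\
&-\frac{u_3^2}2-\frac{u_1^4+u_2^4}{12\eta}+\eta^2\big(|w|^2-|u|^2\big).
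\end{aligned}
$$

The solution is $w^\star=0$, $u^\star=0$, $v^\star=1$. With $\lambda$ in the budget update, $w\to0$ from every initial point. Without it, there is an attracting cycle on which, up to $O(\eta^2)$,

$$
w_1=\eta\cos\theta,\qquad u_1=\eta\sin\theta,\qquad h=\frac{\eta\cos\theta}{\sqrt8},\qquad\lambda=1-4\eta\sin2\theta,
$$

where $\dot\theta=\frac12+O(\eta)$.

## 6 Conclusion

The factor $\lambda$ in the budget update of SSDS is the only gain, up to a constant, that guarantees convergence on strongly convex-concave problems. Every other gain allows training to reproduce any smooth flow on a closed manifold. This includes $b(\lambda)=\lambda+\tau$ for arbitrarily small $\tau>0$.

These are worst-case results. The losses are tuned to a resonance and the attractors have small amplitude, so they are compatible with the experiments in [2]. We have not analyzed the further modifications in the mini-batch pseudocode of that paper. If $\lambda_0$ is fixed at $1$, our results leave open the gains that are tangent to a multiple of $\lambda$ at $1$ without being equal to it.

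## 7 Supplementary Material

We use two standard facts about attractors.

**(F1)** [17; 18, Theorem 4.1]. Let $\mathcal M_0$ be a compact boundaryless invariant manifold of a smooth vector field. Suppose the linearized flow is bounded on $T\mathcal M_0$ for all positive and negative times, and contracts a continuous invariant complement exponentially. Then $\mathcal M_0$ has a neighborhood $\mathcal U$ with the following property. For every sufficiently $C^1$-close vector field, the largest invariant subset of $\mathcal U$ is an attractor and a $C^1$ manifold diffeomorphic to $\mathcal M_0$.

**(F2)** [19, Section II.5]. An attractor of the flow restricted to an attractor is an attractor of the full flow.

### Convergence for a proportional gain

*Proof of Theorem 1(a).* Following [2], set

$$
V=\tfrac12\Big(|w-w^\star|^2+b_1^{-1}|v-v^\star|^2+\lambda_0|u-u^\star|^2+(t-t^\star)^2+(\lambda-\lambda_0)^2\Big).
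$$

The brackets in (3) can only decrease $\dot V$. The function $\Phi$ is convex in $(w,v)$ and strongly concave in $u$. Hence, almost everywhere,

$$
\begin{aligned}
\dot V&\le\lambda\big(\Phi(w^\star,u,v^\star)-\Phi\big)+\lambda_0\big(\Phi-\Phi(w,u^\star,v)-\tfrac\mu2|u-u^\star|^2\big)+(\lambda-\lambda_0)(\Phi-t^\star)\\
&\le-\tfrac12\lambda_0\mu\big(|w-w^\star|^2+|u-u^\star|^2\big),
\end{aligned}
$$

where the second line uses (2). The solution is therefore bounded, and hence Lipschitz. The function $|w-w^\star|^2+|u-u^\star|^2$ is integrable and Lipschitz, so it tends to zero. ∎

### An averaging lemma

A matrix is *Hurwitz* if all its eigenvalues have negative real part. Derivatives on $\mathbb C^j$ are taken in the real sense. The next lemma is a form of the classical averaging theorem [16].

**Lemma 4.** *Let $K$ be a diagonal matrix of positive integers with $K_{11}=1$, and let $H$ be Hurwitz. Consider*

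$$
\dot A=\tfrac i2KA+\eta\,G(A,y,\eta),\qquad\dot y=Hy+\eta\,G'(A,y,\eta),\qquad A\in\mathbb C^j,
$$

*with $G,G'$ smooth. Define*

$$
G_{\rm av}(A)=\frac1{2\pi}\int_0^{2\pi}e^{-iK\theta}G(e^{iK\theta}A,0,0)\,d\theta .
$$

*Suppose $G_{\rm av}(A^0)=0$ and $A^0_1>0$. Suppose also that $DG_{\rm av}(A^0)$ has a simple eigenvalue $0$ and that its other eigenvalues have negative real part. Then for small $\eta>0$ there is an exponentially attracting periodic orbit. On it, $\theta=\arg A_1$ makes one turn per period, and*

$$
\dot\theta=\tfrac12+O(\eta),\qquad A=e^{iK\theta}A^0+O(\eta),\qquad y=O(\eta).
$$

*Proof.* Write $A=e^{iK\theta}C$, with $C$ near $A^0$ in $\Sigma=\{\operatorname{Im}C_1=0\}$. Let $P_C$ be the projection onto $\Sigma$ along $iKC$. Then $\dot\theta=\frac12+O(\eta)$ and $\dot C=\eta P_Ce^{-iK\theta}G$. The return map to $\theta=0$ has the form

$$
(C,y)\mapsto\big(C+\eta R(C,y,\eta),\ e^{4\pi H}y+\eta R'(C,y,\eta)\big),
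$$

where $R,R'$ are smooth and $R(C,0,0)=4\pi P_CG_{\rm av}(C)$.

The map $G_{\rm av}$ commutes with $e^{iK\theta}$, so $iKA^0$ spans the kernel of $DG_{\rm av}(A^0)$. The matrix $J=D_CR(A^0,0,0)$ represents $4\pi DG_{\rm av}(A^0)$ on the quotient by this kernel, and is therefore Hurwitz. Apply the implicit function theorem to the equations $R=0$ and $(e^{4\pi H}-I)y+\eta R'=0$. Their Jacobian at $\eta=0$ is block triangular and invertible, so there is a fixed point $(A^0,0)+O(\eta)$.

At this point the return map has derivative

$$
\begin{pmatrix}I+\eta J+O(\eta^2)&O(\eta)\\O(\eta)&e^{4\pi H}+O(\eta)\end{pmatrix}.
$$

Choose norms with $\|I+\eta J\|\le1-c\eta$ and $\|e^{4\pi H}\|\le1-c$ for some $c>0$. In the norm $\max(\|C\|,\|y\|/\sqrt\eta)$, the upper and lower off-diagonal blocks have size $O(\eta^{3/2})$ and $O(\eta^{1/2})$. The derivative is thus a strict contraction for small $\eta$. ∎

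### Construction of the limit cycle

*Proof of Theorem 2.*

**Step 1: constants.** Put $b_0=b(\lambda_0)$. For $\beta\in(0,\pi/2)$ define

$$
\kappa_1=\frac1{\lambda_0},\qquad\kappa_2=\frac{\cos^2\beta}{\lambda_0}+\frac{b'(\lambda_0)}{b_0}\sin^2\beta .
$$

By (4), $\kappa_1\ne\kappa_2$. Fix $\beta$ small enough that $\kappa:=\kappa_1+\kappa_2>0$ and $\sin^2\beta<4b_0$. Define $m>0$, $B$ and $d$ by

$$
\tfrac14\sin^2\beta+m^2\cos^2\beta=b_0,\qquad B=\frac2{\kappa_1-\kappa_2},\qquad d=\frac{\kappa}{\kappa_1-\kappa_2}.
$$

Then $\kappa_1B=d+1$ and $\kappa_2B=d-1$.

**Step 2: the loss.** Center the perturbation at the point $(\varepsilon,0,0)$, near which $h$ is affine with unit gradient. Choose orthonormal coordinates in which $h$ agrees locally with

$$
h_{\rm lin}(u)=b_0^{-1/2}\big(\tfrac12u_2\sin\beta-mu_3\cos\beta\big).
$$

From now on all weights are measured in units of $\sqrt{\lambda_0}$, and we write $v=1+\sqrt{b_0}\,\nu$ and $\lambda=\lambda_0+\sigma$. Near the origin, (3) becomes

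$$
\dot t=\sigma,\quad\dot\sigma=\Phi-t,\quad\dot w=-a\nabla_w\Phi,\quad\dot u=\nabla_u\Phi,\quad\dot\nu=-\frac{b(\lambda)}{b_0}\,\partial_\nu\Phi, \tag{6}
$$

where $a=\lambda/\lambda_0=1+\kappa_1\sigma$. Take

$$
\ell=h_{\rm lin}(u)+\tfrac12w_1u_1+w_2\big(\tfrac12u_2\cos\beta+mu_3\sin\beta\big)-\tfrac12u_3^2+E,
$$

$$
E=\frac{\eta d}4w_1u_2-\frac{u_1^4+u_2^4}{12\eta}+\eta^2\big(|w|^2-|u|^2\big).
$$

Assumption 1 holds, and the saddle point is $w=0$, $u=0$, $v=1$, with $t^\star=0$. Section 5 is the case $b\equiv1$, $\lambda_0=1$, $\beta=\pi/4$.

Introduce the orthonormal coordinates

$$
p_1=w_1,\qquad p_2=w_2\cos\beta-\nu\sin\beta,\qquad p_3=w_2\sin\beta+\nu\cos\beta .
$$

Then

$$
\Phi=\tfrac12(p_1u_1+p_2u_2)+mp_3u_3-\tfrac12u_3^2+E,\qquad\dot p=-\big(I+\sigma Q+O(\sigma^2)\big)\nabla_p\Phi,
$$

where $Q$ is symmetric with $Q_{11}=\kappa_1$, $Q_{22}=\kappa_2$ and $Q_{12}=0$.

**Step 3: averaging.** Divide $t,\sigma,p,u$ by $\eta$, keeping their names. The equations are then smooth in $\eta$ at $\eta=0$. At $\eta=0$, the pair $y=(p_3,u_3)$ satisfies the Hurwitz system $\dot p_3=-mu_3$, $\dot u_3=mp_3-u_3$, and it does not enter the other equations. At $y=0$, those equations are, up to $O(\eta^2)$,

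$$
\begin{aligned}
\dot p_1&=-\tfrac12u_1-\eta\big(\tfrac{\kappa_1}2\sigma u_1+\tfrac d4u_2\big), & \dot u_1&=\tfrac12p_1-\tfrac\eta3u_1^3,\\
\dot p_2&=-\tfrac12u_2-\eta\tfrac{\kappa_2}2\sigma u_2, & \dot u_2&=\tfrac12p_2+\eta\big(\tfrac d4p_1-\tfrac13u_2^3\big),\\
\dot t&=\sigma, & \dot\sigma&=-t+\tfrac\eta2(p_1u_1+p_2u_2).
\end{aligned}
$$

Set $A_1=p_1+iu_1$, $A_2=u_2-ip_2$ and $A_3=t-i\sigma$. This is the setting of Lemma 4, with $K=\operatorname{diag}(1,1,2)$ and, at $y=0$, $\eta=0$,

$$
\begin{aligned}
G_1&=-\tfrac{\kappa_1}2\sigma u_1-\tfrac d4u_2-\tfrac i3u_1^3,\\
G_2&=\tfrac{i\kappa_2}2\sigma u_2+\tfrac d4p_1-\tfrac13u_2^3,\\
G_3&=-\tfrac i2(p_1u_1+p_2u_2).
\end{aligned}
$$

Substitute $e^{iK\theta}A$ for $A$. The coefficients of $e^{i\theta}$ in $\sigma u_1$, $\sigma u_2$, $u_1^3$ and $u_2^3$ are, respectively,

$$
-\tfrac14\bar A_1A_3,\qquad\tfrac i4\bar A_2A_3,\qquad\tfrac3{8i}|A_1|^2A_1,\qquad\tfrac38|A_2|^2A_2 .
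$$

The coefficient of $e^{2i\theta}$ in $p_1u_1+p_2u_2$ is $(A_1^2-A_2^2)/(4i)$. Therefore

$$
8\,G_{\rm av}(A)=\begin{pmatrix}\kappa_1\bar A_1A_3-dA_2-|A_1|^2A_1\\-\kappa_2\bar A_2A_3+dA_1-|A_2|^2A_2\\A_2^2-A_1^2\end{pmatrix}. \tag{7}
$$

This vanishes at $A^0=(1,1,B)$.

**Step 4: stability.** The derivative of (7) at $A^0$ acts separately on real and imaginary parts, by the matrices

$$
\begin{pmatrix}d-2&-d&\kappa_1\\d&-d-2&-\kappa_2\\-2&2&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}-d-2&-d&\kappa_1\\d&d-2&-\kappa_2\\-2&2&0\end{pmatrix}.
$$

Using $d(\kappa_1-\kappa_2)=\kappa$, their characteristic polynomials are

$$
(x+2)(x^2+2x+2\kappa)\qquad\text{and}\qquad x\,(x^2+4x+4+2\kappa).
$$

Since $\kappa>0$, Lemma 4 applies. Undoing the division by $\eta$, the orbit satisfies

$$
w_1+iu_1=\eta e^{i\theta}+O(\eta^2),\qquad h=\frac{\eta\sin\beta}{2\sqrt{b_0}}\cos\theta+O(\eta^2).
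$$

It lies within $O(\eta)$ of the saddle point, where (3) and (6) agree. ∎

### The discrete iteration

*Proof of Corollary 3.* Near $\Gamma$, the field $X/|X|$ is smooth and has the same orbits as $X$. So $\Gamma$ attracts its flow exponentially. Choose $S$ larger than the length of $\Gamma$, and $\rho>0$ small, so that flowing for any time in $[S,S+1]$ at least halves the distance to $\Gamma$ from points within distance $\rho$.

Assume $\bar\gamma\le1$, and group the steps into consecutive blocks of total length in $[S,S+1]$. Let $\bar\gamma_j$ be the largest step in block $j$, and let $\rho_j$ be the distance to $\Gamma$ at its start. Suppose $\rho_j\le\rho$ and $\bar\gamma$ is small. The error bound for Euler's method keeps the iterates of that block within $C\bar\gamma_j$ of the exact trajectory, with $C$ independent of $j$. Hence

$$
\rho_{j+1}\le\tfrac12\rho_j+C\bar\gamma_j .
$$

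If $C\bar\gamma\le\rho/2$, induction gives $\rho_j\le\rho$ for all $j$. Since $\bar\gamma_j\to0$, we get $\rho_j\to0$. Each block then follows a complete turn of $\Gamma$ with error tending to zero. ∎

### A sphere of periodic orbits

For the rest of the paper assume (4). Add weights $W=(w',w'')\in\mathbb R^n\times\mathbb R^2$ and perturbation coordinates $U=(u',u'')\in\mathbb R^n\times\mathbb R^2$. Add to the loss of Theorem 2 the term

$$
\Psi(W,U)=\tfrac12\langle w',u'\rangle-\frac{|u'|^4}{12\eta\zeta}+\eta^2\big(|w'|^2-|u'|^2\big)+\tfrac12\big(|w''|^2-|u''|^2\big),
$$

where $\zeta>0$. Assumption 1 still holds, and $h=h_{\rm lin}$ near the solution. Write $z_0$ for the eight original state variables.

**Lemma 5.** *For suitable $\zeta,\eta>0$ there are smooth $T$-periodic functions $z_0(s)$ and $r(s)=(r_1(s),r_2(s))$ such that the following hold for every $n\ge2$.*

*(i) For each $\xi\in S^{n-1}$, the curve*

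$$
z_0=z_0(s),\qquad w'=r_1(s)\xi,\qquad u'=r_2(s)\xi,\qquad w''=u''=0
$$

*solves (6). The union $\mathcal M_0$ of these orbits satisfies the hypotheses of (F1).*

*(ii) The map $s\mapsto(w_1(s),u_1(s))$ embeds $\mathbb R/T\mathbb Z$ in $\mathbb R^2\setminus\{0\}$.*

*(iii) The function $D=2(\dot r_1r_2-r_1\dot r_2)-(\dot a/a)\,r_1r_2$ never vanishes.*

*Proof.* First take $n=1$ and omit $w'',u''$. Write $w'+iu'=\eta\sqrt\zeta\,A_4$. Repeat Step 3 with $K=\operatorname{diag}(1,1,2,1)$. The third component of (7) gains the term $-\zeta A_4^2$, and the fourth component is

$$
\kappa_1\bar A_4A_3-|A_4|^2A_4 .
$$

At $\zeta=0$ this field vanishes at $(1,1,B,A_4^0)$, where $(A_4^0)^2=\kappa_1B$. Its derivative there is block triangular, and the new diagonal block is $-2|\kappa_1B|$ times the identity.

For every $\zeta$, the field is tangent to the real subspace on which $A_1,A_2,A_3$ and $A_4/A_4^0$ are real. At $\zeta=0$ its derivative on that subspace is invertible, by Step 4. The zero therefore persists for small $\zeta>0$. By continuity, seven eigenvalues keep negative real part, and the eighth remains zero by rotational symmetry. Fix such a $\zeta$.

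Lemma 4 now gives, for small $\eta$, an exponentially attracting periodic orbit $(z_0(s),r(s))$. Claim (ii) holds because $\arg A_1$ increases strictly and makes one turn. On the orbit we also have $r\ne0$, $\dot a=O(\eta)$ and $r_1\dot r_2-\dot r_1r_2=(\frac12+O(\eta))|r|^2$. Hence $D=-(1+O(\eta))|r|^2$, which proves (iii).

For general $n$, the equations are invariant under simultaneous orthogonal transformations of $w'$ and $u'$. The curves in (i) are thus solutions, and $\mathcal M_0\cong S^1\times S^{n-1}$. Along any one of them, the variational equation splits into three parts.

- The first is the variational equation for $n=1$. It has one Floquet multiplier equal to $1$, and the others lie inside the unit disc.
- The second is the contracting system $\dot w''=-aw''$, $\dot u''=-u''$.
- The third consists of $n-1$ copies, one for each direction orthogonal to $\xi$, of
$$
\dot x_1=-a\big(\tfrac12x_2+2\eta^2x_1\big),\qquad\dot x_2=\tfrac12x_1-\Big(\frac{r_2^2}{3\eta\zeta}+2\eta^2\Big)x_2 .
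$$
This system has the periodic solution $r$ and negative trace. By Liouville's formula, its multipliers are $1$ and a number in $(0,1)$.

The time-$T$ map fixes $\mathcal M_0$ pointwise. Its derivative has the eigenvalue $1$ with multiplicity exactly $n=\dim\mathcal M_0$. The remaining eigenvalues lie inside the unit disc and do not depend on the point. Their spectral subspaces form the complement required by (F1). ∎

### Realizing a map of the sphere

We now change the loss slightly, so that each period applies a prescribed map to $\xi$. The *suspension* of a diffeomorphism $\varphi$ of $S^{n-1}$ is the flow $\partial_s$ on $[0,T]\times S^{n-1}$, with $(T,\xi)$ identified with $(0,\varphi(\xi))$.

**Lemma 6.** *Let $\varphi$ be sufficiently $C^\infty$-close to the identity, and suppose that $q=|\varphi(\xi)-\xi|^2$ does not depend on $\xi$. Then some problem satisfying Assumption 1, with $N=1$, has an attractor $\mathcal M_\varphi$ on which (3) is smoothly conjugate to the suspension of $\varphi$.*

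*Proof.* We first prescribe the trajectories and then construct a loss that produces them.

**Step 1: an interpolating curve.** For $x,x'\in\mathbb R^2$ put $[x,x']=-x_1x_1'/a(s)+x_2x_2'$. Let $r^\perp=(ar_2,r_1)$. Direct calculation gives

$$
[r^\perp,r]=0,\qquad[\tfrac{d}{ds}r^\perp,r]-[\dot r,r^\perp]=D .
$$

Choose a smooth $\chi:[0,T]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $T$. Using Lemma 5(iii), define

$$
R=\chi r-\frac{\dot\chi\,[r,r]}{D}\,r^\perp .
$$

Then $R=0$ near $0$ and $R=r$ near $T$. The two identities above give

$$
[\dot R,r]=[\dot r,R]. \tag{8}
$$

The function $k=[\dot R,\dot R]-[\dot r,\dot R]$ vanishes near both endpoints, so it extends smoothly and periodically. Fix $k_0>\max|k|$. Choose smooth $T$-periodic plane curves $c_1,c_2$ with

$$
|\dot c_1|^2=a\,(k_0+k),\qquad|\dot c_2|^2=k_0. \tag{9}
$$

Circles of the appropriate lengths, traversed at these speeds, will do. None of these choices depends on $\varphi$.

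**Step 2: the trajectories.** Put $\Delta(\xi)=\varphi(\xi)-\xi$. Let $\mathcal M_\varphi$ be the set of points

$$
z_0=z_0(s),\quad w'=r_1\xi+R_1\Delta,\quad u'=r_2\xi+R_2\Delta,\quad w''=\sqrt q\,c_1,\quad u''=\sqrt q\,c_2. \tag{10}
$$

Near $s=T$ we have $(w',u')=(r_1\varphi(\xi),r_2\varphi(\xi))$, so (10) is a smooth map on the suspension. Let $\mathcal N_\varphi$ be the projection of $\mathcal M_\varphi$ to the space of all weights and perturbations.

Identify the suspension with $S^1\times S^{n-1}$ by replacing $\xi$ with the unit vector along $\xi+\chi(s)\Delta(\xi)$. As $\varphi\to\mathrm{id}$, the parametrization of $\mathcal N_\varphi$ then converges in $C^\infty$ to that of the projection $\mathcal N_0$ of $\mathcal M_0$. The latter is an embedding that avoids the solution, by Lemma 5(ii) and $r\ne0$. Hence $\mathcal N_\varphi$ is embedded. Its nearest-point projection $\pi$ is smooth on a fixed neighborhood of $\mathcal N_0$, with derivatives that stay bounded as $\varphi\to\mathrm{id}$.

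**Step 3: an exact one-form.** For the curves (10) to solve (6), the gradient of the loss in $(W,U)$ must be $(-\dot W/a,\dot U)$, where the dot means $\partial_s$. Consider therefore the following one-form on the suspension:

$$
\omega=-a^{-1}\langle\dot W,dW\rangle+\langle\dot U,dU\rangle .
$$

We have $|\xi|^2=1$, $|\Delta|^2=q$ and $\langle\xi,\Delta\rangle=-q/2$. Differentiating gives

$$
\langle\xi,d\xi\rangle=\langle\Delta,d\Delta\rangle=0,\qquad\langle\xi,d\Delta\rangle=-\langle\Delta,d\xi\rangle .
$$

The contribution of $(w',u')$ to $\omega$ is therefore

$$
\big([\dot R,r]-[\dot r,R]\big)\langle\Delta,d\xi\rangle+\big([\dot r,\dot r]+qk\big)\,ds .
$$

The first term vanishes by (8). By (9), the contribution of $(w'',u'')$ is $-qk\,ds$. Let $F(s)$ be the value of $\Psi$ on the orbits of Lemma 5. The chain rule and (6) give $\dot F=[\dot r,\dot r]$. Thus

$$
\omega=dF. \tag{11}
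$$

**Step 4: the new loss.** On $\mathcal N_\varphi$ define the function $\Theta_0=F(s)-\Psi(W,U)$. Define also the vector $\Theta_1$ whose components along the original weights and perturbations are zero and whose $(W,U)$ components are

$$
\big(-\dot W/a-\nabla_W\Psi,\ \ \dot U-\nabla_U\Psi\big).
$$

By (11), the tangential part of $\Theta_1$ is the gradient of $\Theta_0$ on $\mathcal N_\varphi$. Fix a smooth cutoff $\varrho$ that equals $1$ near $\mathcal N_0$, has compact support in the neighborhood from Step 2, and vanishes near the solution. For a point $Y$ in the space of weights and perturbations, set

$$
\Theta(Y)=\varrho(Y)\Big(\Theta_0(\pi Y)+\big\langle\Theta_1(\pi Y),\,Y-\pi Y\big\rangle\Big).
$$

On $\mathcal N_\varphi$ we have $\Theta=\Theta_0$ and $\nabla\Theta=\Theta_1$, as one sees by differentiating in tangential and normal directions separately.

Add $\Theta$ to the loss. Along (10), the value of $\Psi+\Theta$ is $F(s)$, and its gradient in the original variables is zero. The equations for $z_0$ are thus the same as in Lemma 5, and $z_0(s)$ solves them. The equations for $(W,U)$ hold by the choice of $\Theta_1$. So $\mathcal M_\varphi$ is invariant and carries the suspension of $\varphi$.

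**Step 5: convexity and attraction.** Both $\Theta_0$ and $\Theta_1$ vanish when $\varphi=\mathrm{id}$, and they tend to zero in $C^\infty$ as $\varphi\to\mathrm{id}$. Hence $\Theta\to0$ in $C^2$. For $\varphi$ close to the identity, the new loss satisfies Assumption 1 and has the same solution, and the new vector field is $C^1$-close to the old one near $\mathcal M_0$.

By (F1), the largest invariant set in $\mathcal U$ is an attractor and a connected $n$-dimensional manifold. It contains the compact boundaryless $n$-dimensional manifold $\mathcal M_\varphi$. By invariance of domain, the two coincide. ∎

### Proof of universality

*Proof of Theorem 1(b).* If (4) fails for every $\lambda_0>0$, then $(b(\lambda)/\lambda)'=0$, so $b$ is proportional to $\lambda$. Otherwise fix $\lambda_0$ satisfying (4), and let $\psi_s$ be a smooth flow on a closed manifold $M$.

By Whitney's theorem, $M$ embeds in an affine chart of $\mathbb{CP}^j$ for some $j\geq1$. Extend the generator of $\psi$ to a smooth vector field on $\mathbb{CP}^j$. Near $M$, the derivative of $\operatorname{dist}(\cdot,M)^2$ along this field is at most a constant times $\operatorname{dist}(\cdot,M)^2$. Subtract a large multiple of $\nabla\operatorname{dist}(\cdot,M)^2$, cut off away from $M$. This leaves the field on $M$ unchanged and makes $M$ an attractor. We keep the name $\psi_s$ for the extended flow.

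Let $n=2j+2$, regard $S^{n-1}$ as the unit sphere of $\mathbb C^{j+1}$, and let $P:S^{n-1}\to\mathbb{CP}^j$ be the quotient map. For small $\delta>0$, let $g_\delta(\xi)$ be the unique unit vector over $\psi_\delta(P\xi)$ whose Hermitian product with $\xi$ is real and positive. Call that product $\rho_\delta(\xi)$. As $\delta\to0$, we have $g_\delta\to\mathrm{id}$ and $\rho_\delta\to1$ in $C^\infty$.

Fix $\vartheta_0\in(0,\pi/2)$, and for small $\delta$ define

$$
\varphi(\xi)=e^{i\vartheta(\xi)}g_\delta(\xi),\qquad\vartheta(\xi)=\arccos\frac{\cos\vartheta_0}{\rho_\delta(\xi)} .
$$

Then

$$
P\circ\varphi=\psi_\delta\circ P,\qquad|\varphi(\xi)-\xi|^2=2-2\cos\vartheta_0 .
$$

As $\delta\to0$, the map $\varphi$ converges in $C^\infty$ to multiplication by $e^{i\vartheta_0}$. Choosing first $\vartheta_0$ and then $\delta$ small makes $\varphi$ a diffeomorphism to which Lemma 6 applies.

On $\mathcal M_\varphi$, define

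$$
\Pi(s,\xi)=\psi_{\delta s/T}(P\xi).
$$

Since $\Pi(T,\xi)=P\varphi(\xi)=\Pi(0,\varphi(\xi))$, this is a well-defined smooth submersion onto $\mathbb{CP}^j$. It carries the flow (3) to $\psi_{cs}$ with $c=\delta/T$. Its fibers have dimension $n-2j=2$.

The set $\mathcal A=\Pi^{-1}(M)$ is therefore a compact invariant manifold of dimension $\dim M+2$. It is an attractor within $\mathcal M_\varphi$, because $M$ is an attractor of $\psi$ and $\mathcal M_\varphi$ is compact. By (F2) it is an attractor of (3). The restriction of $\Pi$ to $\mathcal A$ satisfies Definition 1. ∎
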